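\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem*{hyp}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title[Exact Kriging from a finite window]{Exact Kriging from a finite window for processes indexed by graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when a Gaussian process indexed by an infinite graph of bounded degree, with analytic spectral density, can be kriged without loss from a window of fixed radius. On a lattice the process must be autoregressive. We prove that on an arbitrary graph its spectral density must be an algebraic function, and that every algebraic density occurs if signed weights are allowed. On unweighted graphs of degree $d$, the largest algebraic degree is of order $\log d$ for a given radius of analyticity, and the ARMA densities that occur are characterized by the Galois conjugates of their zeros.
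\end{abstract}
\maketitle

\section*{Introduction}

Data carried by the vertices of a graph are often modeled by a Gaussian process whose covariance is a function $f(A)$ of the adjacency operator. This class was studied in \cite{EGL}, where $f$ is called the spectral density, and it is now standard in graph signal processing \cite{MSLR,PV}. Espinasse and Loubes \cite{EL} gave a Kriging procedure for such processes on an infinite graph, with $f$ analytic. Their predictor only uses a window around the missing sites, and one of the two terms in their risk bound is the bias caused by this truncation. We ask for which densities this bias can vanish exactly, that is, for which densities the process is a Markov field.\vskip .1in

On $\Z^\nu$ the answer follows from the work of Rozanov \cite{Roz}: $1/f$ must be a polynomial. This condition is the definition of an autoregressive process on a graph in \cite{EGL,EL}. On compact metric graphs, Bolin, Simas and Wallin \cite{BSW} reach the same conclusion within the Whittle--Mat\'ern family. Decay estimates for functions of sparse matrices \cite{BR} bound the bias from above, but do not say when it is zero. For periodic band matrices, the Burchnall--Chaundy theory shows that two commuting operators satisfy an algebraic relation \cite{vMM}. This is a one-dimensional phenomenon, since the two shifts of $\Z^2$ commute and satisfy no relation. We know of no earlier answer for a general graph.

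We show that the lattice answer fails on general graphs, and that polynomials have to be replaced by algebraic functions. No symmetry, amenability or growth condition is needed. The proof deforms $A$ by exponential weights, following Combes and Thomas \cite{CT}. The deformed spectra produce points in a weighted version of the projective hull \cite{HL} of the curve $y=1/f(x)$. To study this hull we borrow from Harvey, Lawson and Wermer \cite{HLW} the use of the local maximum principle and of a finiteness argument of Bishop \cite{Bi}. Their structure theorem assumes a stability property which is not given here, so we prove directly what we need. The last step is a count of zeros, as in Sadullaev's criterion for algebraicity \cite{Sa}.\vskip .1in

Section~\ref{s:not} sets up the problem. Section~\ref{s:main} contains the characterization by algebraic functions, and Section~\ref{s:unw} the further constraints which hold on unweighted graphs. The lemmas are proved in the Appendix.

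\section{Preliminary notations and definitions}\label{s:not}

\subsection{Processes indexed by graphs}
Let $\mathbf G$ be an infinite connected graph with vertex set $G$ and distance $d_G$, whose degrees are bounded by an integer $d$. A matrix $T=(T_{ij})_{i,j\in G}$ has \emph{range} at most $r$ if $T_{ij}=0$ whenever $d_G(i,j)>r$. We write $\|T\|$ for the operator norm on $l^2(G)$, and $\|h\|_S$ for the supremum of $|h|$ on a set $S$.

A \emph{weighted} adjacency operator is a real symmetric matrix $A$ of range at most $1$ with $\|A\|\le1$. As in \cite{EGL}, the weights may have both signs. The \emph{unweighted} case is that of \cite{EL}: $A_{ij}=1/d$ if $i$ and $j$ are neighbors, and $A_{ij}=0$ otherwise.

Let $I$ be a compact interval of positive length containing $\Sp(A)$, and let $f$ be analytic and positive on $I$. We consider the centered Gaussian process $X=(X_i)_{i\in G}$ with covariance $\K(f)=f(A)$. It is called MA, AR or ARMA when, respectively, $f$ is a polynomial, $1/f$ is a polynomial, or $f$ is rational. The function $f$ is \emph{algebraic} if $P(x,f(x))\equiv0$ for some nonzero polynomial $P(x,y)$. Its \emph{degree} is then the least possible degree of $P$ in $y$.

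\subsection{The finite window problem}
Let $B\subset G$ be a finite set of missing sites, let $O=G\setminus B$, and let $Z_B=a_B^TX_B$ with $a_B\in\R^B$. We compare the two predictors
$$\tilde Z_B=\mathbb E[Z_B\mid X_O],\qquad \bar Z_B=\mathbb E\big[Z_B\mid X_j,\ j\in O,\ d_G(j,B)\le r\big].$$
We call $X$ \emph{Markov} if, for some radius $r$, they coincide for all $B$ and $a_B$.

The variables $Y=\K(1/f)X$ satisfy $\mathbb E[Y_iX_j]=\delta_{ij}$, so $Y_B$ is orthogonal to $X_O$. In the block notation of \cite{EL}, this gives
$$\tilde Z_B=-a_B^T\,\K_B(1/f)^{-1}\K_{BO}(1/f)X_O.$$
Let $m=\min_If$. We have $\K(f)\ge m$ and $\K(1/f)_{ii}\le1/m$, so for $B=\{i\}$
\begin{equation}\label{e:bias}
\mathbb E\big[(\tilde X_i-\bar X_i)^2\big]\ge m^3\sum_{d_G(i,j)>r}\K(1/f)_{ij}^2 .
\end{equation}
Hence $X$ is Markov if and only if $\K(1/f)$ has finite range. In the same way, $X$ is \emph{finitely dependent} if $\K(f)$ has finite range. Exchanging $f$ and $1/f$ turns each statement about Markov processes into one about finitely dependent processes.

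\section{Exact prediction of a graph process}\label{s:main}

With signed weights, cancellations can make the spectrum of an infinite graph finite, and then every density is Markov. We exclude this by asking that $A$ propagates.

\begin{hyp}[P]
There are a vertex $o$ and a constant $c>0$ such that, for infinitely many $k$, some vertex $i$ satisfies $d_G(o,i)\ge ck$ and $|(A^k)_{io}|\ge c^k$.
\end{hyp}

Every unweighted graph satisfies (P), because
\begin{equation}\label{e:geo}
(A^k)_{io}\ge d^{-k}\quad\text{when } d_G(o,i)=k.
\end{equation}
For the same reason, (P) holds whenever the edge weights have one sign and are bounded away from zero, whatever the diagonal. This covers rescaled Laplacians.

\begin{thm}\label{t:main}
\begin{enumerate}
\item[(i)] Under Assumption (P), and in particular on every unweighted graph, the spectral density of a Markov process is algebraic.
\item[(ii)] Conversely, let $f$ be algebraic, analytic and positive on $[-1,1]$. There is a weighted graph satisfying (P) on which the process with density $f$ is both Markov and finitely dependent.
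\end{enumerate}
\end{thm}

Thus no graph satisfying (P) makes a finite window exact for a transcendental density. The proof of (i) applies to complex-valued functions too. It shows for instance that $e^{tA}$ has infinite range for every $t\in\C\setminus\{0\}$.

\begin{proof}
Let $g$ be holomorphic in a convex open set $D\supset I$, and assume that $g(A)$ has range at most $r$, with $r\ge1$. We show that $g$ is algebraic. Taking $g=1/f$ gives (i).

Let $\mathcal P_k$ be the span of the monomials $x^ay^b$ with $a+rb\le k$, and let $\Gamma=\{(x,g(x)):x\in I\}$. For $\xi\in\C^2$ and $z\in D$, set
$$V(\xi)=\sup\Big\{\tfrac1k\log|P(\xi)|:\ k\ge1,\ P\in\mathcal P_k,\ \|P\|_\Gamma\le1\Big\},\qquad v(z)=V(z,g(z)).$$
These functions are lower semicontinuous, with values in $[0,\infty]$. Write $|i|=d_G(o,i)$, and for a matrix $T$ put $(T_\theta)_{ij}=e^{\theta(|i|-|j|)}T_{ij}$. The graph enters through the first lemma.

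\begin{lem}\label{l:conj}
\begin{enumerate}
\item[(a)] If $\psi:\C\to\R$ is convex, then $\theta\mapsto\max_{\Sp(A_\theta)}\psi$ is continuous on $\R$.
\item[(b)] For $\theta\ge0$, the spectral radius of $A_\theta$ is at least $ce^{c\theta}$. In the unweighted case it is at least $e^\theta/d$.
\item[(c)] If $\theta\ge0$ and $\Sp(A_\theta)\subset D$, then $v\le\theta$ on $\Sp(A_\theta)$.
\end{enumerate}
\end{lem}

The deformed spectra may leave $D$ long before they surround $I$. The second lemma spreads the bound on $v$ to the rest of $D$. A \emph{polar} set is a Borel set of logarithmic capacity zero. Countable unions of polar sets are polar, and polar sets have zero length.

\begin{lem}\label{l:harm}
If $\{z\in D\setminus I:v(z)<\infty\}$ is not polar, there is a harmonic function $H$ on $D\setminus I$ such that $v\le H$ everywhere on $D\setminus I$, with equality outside a polar set.
\end{lem}

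Let $\psi=\operatorname{dist}(\cdot,I)$, and let $s>0$ be so small that $\{\psi\le s\}\subset D$. By (a) and (b), there is $\theta>0$ with $\max_{\Sp(A_\theta)}\psi=s$. By (c), $v$ is finite at some point where $\psi=s$. Since $\psi$ is Lipschitz, the set in Lemma~\ref{l:harm} has positive length, and we obtain the function $H$.

Let $\mathcal E\subset D$ be an ellipse whose foci are the endpoints of $I$. The $N$th Chebyshev polynomial of $I$ has modulus at most $1$ on $I$ and at least $c_0\rho^N$ on $\mathcal E$, for some $c_0>0$ and $\rho>1$. For $n,k\ge1$, choose a nonzero polynomial $P_{n,k}$, of degree at most $k$ in $x$ and less than $n$ in $y$, such that $h_{n,k}(x)=P_{n,k}(x,g(x))$ vanishes at the zeros of the Chebyshev polynomial of degree $nk$. This is possible because $n(k+1)>nk$. Dividing by that polynomial and using the maximum principle, we get
\begin{equation}\label{e:cheb}
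c_0\,\rho^{nk}\,\|h_{n,k}\|_I\le\|h_{n,k}\|_{\mathcal E}.
\end{equation}
If $g$ is not algebraic, then $\|h_{n,k}\|_I>0$. As $P_{n,k}\in\mathcal P_{k+rn}$ and $v\le H$, it follows that
$$c_0\,\rho^{nk}\le\exp\big((k+rn)\max_{\mathcal E}H\big).$$
Letting $k\to\infty$ gives $n\log\rho\le\max_{\mathcal E}H$ for every $n$, which is absurd. This proves (i). Part (ii) is the next lemma.

\begin{lem}\label{l:conv}
Let $f$ be as in (ii). There is a weighted graph satisfying (P) on which $f(A)$ and $f(A)^{-1}$ have finite range.
\end{lem}

The three lemmas are proved in the Appendix.
\end{proof}

Because the theorem holds on all graphs, it has a uniform version, which also applies to finite graphs.

\begin{cor}
Let $f$ be analytic, positive and transcendental on $[-1,1]$, and fix $d$ and $r$. There is an integer $L$ with the following property. Consider any connected unweighted graph with degree bound $d$, finite or not, and any vertex $o$ at distance at least $L$ from some other vertex. Then $\mathbb E[(\tilde X_i-\bar X_i)^2]\ge1/L$ for some $i$ with $d_G(o,i)\le L$.
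\end{cor}

\begin{proof}
Otherwise take a rooted counterexample for each $L$. A subsequence converges locally to an infinite connected graph with degree bound $d$. The entries of $\K(1/f)$ converge, since $1/f$ is a uniform limit of polynomials on $[-1,1]$. By \eqref{e:bias}, $\K(1/f)$ has range at most $r$ on the limit graph. This contradicts Theorem~\ref{t:main}.
\end{proof}

\section{The unweighted case}\label{s:unw}

In this section all graphs are unweighted. The entries of $A$ are then rational and nonnegative, and both facts restrict the density.

\begin{thm}\label{t:arith}
\begin{enumerate}
\item[(i)] If $X$ is Markov, then $1/f$ is a complex linear combination of functions which are algebraic over $\Q(x)$.
\item[(ii)] Let $f$ be meromorphic in $\C$, and finite and positive on $[-1,1]$. The process with density $f$ is Markov on some unweighted graph if and only if $f$ is rational and each zero of $f$ is an algebraic number with no Galois conjugate in $(1,\infty)$.
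\end{enumerate}
\end{thm}

A number counts here as one of its own conjugates. For instance, the $MA_1$ process with density $x+\alpha$ can be kriged exactly from a finite window on a suitable graph when $\alpha=2$ or $\alpha=\sqrt[3]2$. This is impossible on every graph when $\alpha=\sqrt2$ or $\alpha=\pi$.

\begin{proof}
Part (i) follows from Theorem~\ref{t:main} and the next lemma.

\begin{lem}\label{l:der}
If $g$ is algebraic and analytic on $I$, and $g(A)$ has finite range, then $g$ is a linear combination of functions algebraic over $\Q(x)$.
\end{lem}

Assume that $f$ in (ii) is Markov on some graph. Being algebraic and meromorphic in $\C$, it is rational. A zero $\lambda$ of $f$ is a pole of $1/f$, so it is an algebraic number by (i). B\'ezout's identity for the numerator and the denominator of $f$ shows that $1/(\lambda-x)\in\C[x,1/f]$. Hence $(\lambda-A)u=\delta_o$ has a finitely supported solution $u$.

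Suppose that $\lambda$ has a conjugate $\mu>1$. Applying a field automorphism of $\C$, we get a finitely supported solution of $(\mu-A)u'=\delta_o$. But the only solution in $l^2(G)$ is $\sum_k\mu^{-k-1}A^k\delta_o$, which is positive everywhere. So the condition is necessary. Its sufficiency is the following lemma.

\begin{lem}\label{l:chain}
If $f$ satisfies the condition in (ii), then $f(A)^{-1}$ has finite range on some unweighted graph.
\end{lem}

Both lemmas are proved in the Appendix.
\end{proof}

It remains to see whether densities which are not rational occur on unweighted graphs. In \cite{EL}, $f$ is assumed analytic on the closed unit disk. For $R>1$, consider the densities which are holomorphic near $\{|z|\le R\}$, positive on $[-1,1]$, and Markov on some unweighted graph with degree bound $d\ge2$. Let $n(d,R)$ be the supremum of their degrees.

Let $\kappa(R)$ be the Harnack constant of the circle $|z|=\sqrt R$ in the annulus $1<|z|<R$. Thus $\max H\le\kappa(R)\min H$ on this circle for every harmonic $H\ge0$ in the annulus. Harnack's inequality in the variable $\log z$ gives $\kappa(R)\le\frac{\log R+2\pi}{\log R-2\pi}$ when $\log R>2\pi$.

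\begin{thm}\label{t:deg}
For all $d\ge2$ and $R>1$,
$$\Big\lfloor\frac{\log(d/4)}{2\log(9R)}\Big\rfloor\le n(d,R)\le\kappa(R)\Big(1+\frac{2\log d}{\log R}\Big).$$
\end{thm}

The upper bound does not depend on the radius of the window, and the lower bound is obtained with radius $3$. In particular there are Markov processes which are not ARMA. On the other hand, a Markov process is ARMA as soon as $R\ge\max(d^3,R_0)$, for an absolute constant $R_0$. We have not determined exactly which densities of degree at least $2$ occur on unweighted graphs.

\begin{proof}
Let $f$ be such a density, of degree $n$. Choose a nonzero polynomial $q$ such that $g=q/f$ is holomorphic in $D=\{|z|<R\}$. Then $g$ has degree $n$, and $g(A)$ has some finite range $r$. Take $I=[-1,1]$.

For $1<t<R$, Lemma~\ref{l:conj} provides $\theta\le\log(dt)$ such that $A_\theta$ has spectral radius $t$, and hence a point of modulus $t$ at which $v\le\log(dt)$. So Lemma~\ref{l:harm} applies. Almost every circle $|z|=t$ avoids its exceptional set. By continuity,
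$$\min_{|z|=t}H\le\log(dt)\qquad(1<t<R).$$
There is a nonzero function $h=\sum_{j<n}p_jg^j$, with polynomials $p_j$ of degree at most $k$, which vanishes to order $nk$ at $0$. By the Schwarz lemma,
$$t^{nk}\|h\|_I\le\max_{|z|=t}|h|\le\|h\|_I\exp\big((k+rn)\max_{|z|=t}H\big).$$
Letting $k\to\infty$ with $t=\sqrt R$, we get $n\log t\le\kappa(R)\log(dt)$. This is the upper bound. The lower bound is trivial when it is at most $1$, and otherwise it is given by the last lemma.

\begin{lem}\label{l:ex}
If $n\ge2$ and $d\ge4(9R)^{2n}$, then $n(d,R)\ge n$.
\end{lem}

Its proof is in the Appendix.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{l:conj}]
Let $T$ be bounded, of range at most $k$. Since the degrees are bounded, $e^{-k\theta}T_\theta$ is a polynomial in $e^{-\theta}$ whose coefficients are bounded operators. For real $s$, the operators $T_{\theta+is}$ and $T_\theta$ are conjugate by a diagonal unitary. The maximum principle gives
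\begin{equation}\label{e:ct}
\|T_\theta\|\le e^{k\theta}\|T\|\qquad(\theta\ge0).
\end{equation}

(a) For $\alpha\in\C$, the spectral radius formula gives
$$\max_{z\in\Sp(A_\theta)}\re(\alpha z)=\lim_{k\to\infty}\tfrac1k\log\|\exp(k\alpha A_\theta)\|.$$
Each term on the right is convex in $\theta\in\R$, by the three lines theorem. Since $\psi$ is a supremum of affine functions, $\max_{\Sp(A_\theta)}\psi$ is convex in $\theta$. It is finite, hence continuous.

(b) We have $\|A_\theta^k\|\ge e^{\theta|i|}|(A^k)_{io}|$ for all $i$. Use (P) or \eqref{e:geo}, and take $k$th roots.

(c) Let $P\in\mathcal P_k$ with $\|P\|_\Gamma\le1$, and let $h(x)=P(x,g(x))$. Then $T=h(A)$ has range at most $k$ and norm at most $1$. By Runge's theorem, $h$ is a locally uniform limit of polynomials in $D$. The identity $p(A_\theta)=p(A)_\theta$ for polynomials passes to the limit entry by entry, so $h(A_\theta)=T_\theta$. The spectral mapping theorem and \eqref{e:ct} give $|h|\le e^{k\theta}$ on $\Sp(A_\theta)$.
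\end{proof}

\begin{proof}[Proof of Lemma \ref{l:harm}]
The sets $\{V\le M\}$ are compact, and
\begin{equation}\label{e:bw}
|P(\xi)|\le e^{kV(\xi)}\|P\|_\Gamma\quad\text{if } P\in\mathcal P_k \text{ and } V(\xi)<\infty.
\end{equation}

\emph{Step 1: a maximum principle.} Let $\Omega\subset\C^2\setminus\Gamma$ be open and bounded. Let $\phi:\overline\Omega\to[-\infty,\infty)$ be continuous, and pluriharmonic on $\Omega\cap\{\phi>-\infty\}$. We claim that
\begin{equation}\label{e:max}
\max_{\overline\Omega}(\phi-V)=\max_{\partial\Omega}(\phi-V).
\end{equation}

The map $\iota(w,x,y)=(w,wx,w^ry)$ is a biholomorphism of $\C^*\times\C^2$. Let $S=\iota(\{|w|=1\}\times\Gamma)$, and let $\widehat S$ be its polynomial hull in $\C^3$. For $w\ne0$,
$$\iota(w,\xi)\in\widehat S\iff|w|\le e^{-V(\xi)}.$$
The direct implication holds because $w^kP(\xi)$ is a polynomial in $\iota(w,\xi)$ when $P\in\mathcal P_k$. Conversely, any polynomial $Q$ satisfies $Q\circ\iota=\sum_{k\le N}w^kP_k(\xi)$ with $P_k\in\mathcal P_k$, and $\|P_k\|_\Gamma\le\|Q\|_S$ by Cauchy's inequality. If $|w|\le e^{-V(\xi)}$, then \eqref{e:bw} gives $|Q(\iota(w,\xi))|\le(N+1)\|Q\|_S$. Applying this to the powers of $Q$ removes the factor $N+1$.

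We use Rossi's local maximum principle \cite{Ro} in the following form. If $U$ is a closed ball disjoint from $S$ and centered at a point $\zeta\in\widehat S$, then $\widehat S$ meets $\partial U$, and $|Q(\zeta)|\le\|Q\|_{\widehat S\cap\partial U}$ for every $Q$ holomorphic near $U$.

If \eqref{e:max} fails, then for small $\varepsilon>0$ the function $\phi-V+\varepsilon|\xi|^2$ attains a finite maximum at some $\xi_0\in\Omega$. So there is a holomorphic function $F$ near $\xi_0$, with $F(\xi_0)=0$, such that
$$\re F(\xi)-V(\xi)+V(\xi_0)\le-\varepsilon|\xi-\xi_0|^2.$$
Put $w_0=e^{-V(\xi_0)}$ and $\Phi(w,\xi)=(w/w_0)e^{F(\xi)}$. On $\iota^{-1}(\widehat S)$, near $(w_0,\xi_0)$, we have $|\Phi|\le e^{-\varepsilon|\xi-\xi_0|^2}$. Hence $|1+\Phi|$ has a strict local maximum on this set at $(w_0,\xi_0)$. This contradicts Rossi's principle.

\emph{Step 2: finite fibers.} This is Bishop's argument, as used in \cite{HLW}, with capacity in place of area. Fix $M$, and let $E$ be the set of $z\in\C$ for which the fiber $\{y:V(z,y)\le M\}$ is infinite. It is a Borel set, since having at least $j$ points in the fiber is an $F_\sigma$ condition. We claim that $E$ is polar.

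Otherwise let $\nu$ be the equilibrium measure of a nonpolar compact subset of $E$. By Frostman's theorem there is $C_1\ge0$ with $\int\log|z-a|\,d\nu(z)\ge\log^+|a|-C_1$ for all $a\in\C$. The coefficients of a polynomial $q=b\prod(z-a_j)$ of degree at most $k$ are bounded by $2^k|b|\prod\max(1,|a_j|)$. If one of them has modulus $1$, it follows that
$$\int\log|q|\,d\nu\ge-C_2k,\qquad C_2=C_1+\log2.$$
Normalize $P_{n,k}$ so that its largest coefficient has modulus $1$. By \eqref{e:cheb}, $\|P_{n,k}\|_\Gamma\le C^{k+n}\rho^{-nk}$ with $C$ independent of $n$ and $k$. Fix $n$ such that
$$n\log\rho>M+\log C+C_2.$$
In $P_{n,k}$, the coefficient of some power of $y$ is a polynomial $q_k(x)$ having a coefficient of modulus $1$. The functions $\frac1k\log|q_k|$ are uniformly bounded above on the support of $\nu$. By Fatou's lemma there is $z\in E$ with $\limsup\frac1k\log|q_k(z)|\ge-C_2$.

On the fiber over $z$, \eqref{e:bw} gives $|P_{n,k}(z,y)|\le e^{M(k+rn)}C^{k+n}\rho^{-nk}$. Divide $P_{n,k}(z,\cdot)$ by its largest coefficient, whose modulus is at least $|q_k(z)|$. A subsequence then converges to a nonzero polynomial of degree less than $n$ which vanishes on the whole fiber. This is a contradiction.

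\emph{Step 3: isolating the branch $y=g(z)$.} Fix an integer $M\ge1$. Consider the countably many pairs $(\Delta,\delta)$ such that $\Delta$ is a disk with rational center and radius, $\overline\Delta\subset D\setminus I$, $\delta\in(0,1)$ is rational, and
$$V(z,g(z)+s)>M\quad\text{for } z\in\overline\Delta,\ |s|=\delta.$$
For such a pair and $\varepsilon\ge0$, define on $\Delta$ the upper semicontinuous function
$$u_\varepsilon(z)=\max\Big(-M,\ \max_{|s|\le\delta}\big[\varepsilon\log|s|-V(z,g(z)+s)\big]\Big),$$
where the logarithmic term is omitted if $\varepsilon=0$.

This function is subharmonic. Indeed, let $\Delta'$ be a disk with closure in $\Delta$, and let $q$ be a polynomial with $u_\varepsilon\le\re q$ on $\partial\Delta'$. Then $\re q\ge-M$ on $\Delta'$. Take $\Omega=\{z\in\Delta',\,|y-g(z)|<\delta\}$ and $\phi=\varepsilon\log|y-g(z)|-\re q(z)$. We have $\phi-V\le0$ on both parts of $\partial\Omega$, so \eqref{e:max} gives $u_\varepsilon\le\re q$ on $\Delta'$.

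As $\varepsilon$ decreases to $0$, the functions $u_\varepsilon\le0$ increase to
$$u_+(z)=\max\Big(-M,\ \sup_{0<|s|\le\delta}-V(z,g(z)+s)\Big),$$
while $u_0=\max(u_+,-v)$. By the Brelot--Cartan theorem \cite[Section 3.4]{Ra}, $u_+$ equals its upper semicontinuous regularization outside a polar set. Let $E'$ be the union of $E$ and of these polar sets over all pairs.

Let $z_0\in D\setminus(I\cup E')$. Its fiber is finite, so there is a rational $\delta\in(0,1)$ with $V(z_0,g(z_0)+s)>M$ for $0<|s|\le\delta$. By semicontinuity, $(\Delta,\delta)$ is one of our pairs for some $\Delta\ni z_0$. For this pair $u_+(z_0)=-M$. Since $z_0\notin E'$, we have $u_+<1-M$ in a neighborhood of $z_0$. In this neighborhood,
$$\max(-v,1-M)=\max(u_0,1-M)$$
is subharmonic. Thus the bounded function $\max(-v,1-M)$ is subharmonic outside a relatively closed polar subset of $D\setminus I$. Such sets are removable \cite[Section 3.6]{Ra}. So this function agrees outside a polar set with a subharmonic function $U_M$ on $D\setminus I$.

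\emph{Step 4: conclusion.} We have $U_{M+1}\le U_M$ almost everywhere, hence everywhere. The limit $U$ equals $-v$ outside a polar set. By hypothesis $U\not\equiv-\infty$, and $D\setminus I$ is connected, so $-U$ is superharmonic there.

Let $P\in\mathcal P_k$ with $\|P\|_\Gamma\le1$. The subharmonic function $\frac1k\log|P(z,g(z))|+U(z)$ is nonpositive almost everywhere, hence everywhere. So $-U$ has subharmonic minorants, and its greatest subharmonic minorant $H$ is harmonic \cite[Section 3.6]{AG}. Taking the supremum over $P$ gives $v\le H\le-U$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:conv}]
We build periodic operators from a spectral curve, in the spirit of \cite{vMM}. We make them symmetric by factoring a trace form, as is done for determinantal representations in \cite{GKVW}.

Let $\mathcal S$ be the compact Riemann surface of $f$, with its real structure. We identify $[-1,1]$ with the arc of $\mathcal S$ given by the branch $f$. The set $Z$ of poles of $x$, $f$ and $1/f$ is finite, nonempty, invariant under conjugation and disjoint from the arc. Choose more than $\sharp Z+\operatorname{genus}(\mathcal S)$ points of the open arc. By the Riemann--Roch theorem, some nonzero $\varphi\in\R(x,f)$ vanishes on $Z$ and has only simple poles, all among these points.

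Put $\tau=C/\varphi$ with $C>0$, and let $N$ be its degree. The $N$ zeros of $\tau$ are simple and lie on the open arc, where $\tau$ is real. So if $C$ is large, then for every $t\in[-1,1]$ the fiber $\tau^{-1}(t)$ consists of $N$ distinct points $x_1(t),\dots,x_N(t)$ of the arc.

The integral closure $\mathcal O$ of $\R[\tau]$ in $\R(x,f)$ is a free $\R[\tau]$-module, with a basis $e_1,\dots,e_N$. It contains $x$, $f$ and $1/f$, because their poles are poles of $\tau$. For $h\in\mathcal O$, define a polynomial matrix $M_h$ by $he_j=\sum_ie_iM_h(\tau)_{ij}$. For $t\in[-1,1]$, let $E(t)_{ij}=e_j(x_i(t))$. This matrix is invertible, since the elements of $\R[x]\subset\mathcal O$ take arbitrary values on the fiber. Moreover
\begin{equation}\label{e:diag}
E(t)M_h(t)=\operatorname{diag}\big(h(x_i(t))\big)E(t).
\end{equation}
The matrix $Q=E^TE$ is positive definite on $[-1,1]$. Its entries are the polynomials $\operatorname{Tr}M_{e_ie_j}$, and $QM_h$ is symmetric.

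Put $t=(\zeta+\zeta^{-1})/2$. By the matrix Fej\'er--Riesz theorem \cite[Chapter II]{Ha}, $Q(t)=\Phi(\zeta^{-1})^T\Phi(\zeta)$, where $\Phi$ is a real matrix polynomial which is invertible for $|\zeta|\le1$. Define
$$\hat h(\zeta)=\Phi(\zeta)M_h(t)\Phi(\zeta)^{-1}.$$
This rational matrix has no pole in $0<|\zeta|\le1$, and the symmetry of $QM_h$ gives $\hat h(\zeta)=\hat h(\zeta^{-1})^T$. So $\hat h$ is a Laurent polynomial, and it is the symbol of a real symmetric block Toeplitz band matrix on $\Z\times\{1,\dots,N\}$.

Let $A$ be the matrix with symbol $\hat x$, and join two distinct vertices when their entry in $A$ is nonzero. By \eqref{e:diag}, $\|A\|\le1$ and $h(A)$ has symbol $\hat h$. Up to translation, $h(A)$ has finitely many nonzero entries, and each of them joins two vertices of the same connected component. So $h(A)$ has finite range on every component. This applies to $h=f$ and $h=1/f$.

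It remains to find a component satisfying (P). Take $p\in\mathcal S$ with $\tau(p)$ finite and $|x(p)|\ge2$, so that $\tau(p)\notin[-1,1]$. The nonzero row $(e_j(p))_j$ is a left eigenvector of $M_x(\tau(p))$ with eigenvalue $x(p)$. So there is $\zeta$ with $0<|\zeta|<1$ and $\|\hat x(\zeta)^k\|\ge2^k$ for all $k$. Write $\hat x(\zeta)^k=\sum_{|l|\le bk}C_{k,l}\zeta^l$, where $b$ is the block bandwidth of $A$ and $C_{k,l}$ is the block $(l,0)$ of $A^k$.

Choose $c'>0$ with $|\zeta|^{-c'}<2$. As $\|C_{k,l}\|\le1$, the terms with $|l|\le c'k$ contribute $o(2^k)$. Hence, for large $k$, some block with $|l|>c'k$ has an entry of modulus at least $|\zeta|^{bk}/N$. This entry joins a vertex of $\{0\}\times\{1,\dots,N\}$ to a vertex at distance at least $c'k/b$. One of these $N$ vertices occurs infinitely often. Its component is infinite and satisfies (P).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:der}]
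Since $A_{oo}=0$, we have $0\in I$, so we may regard $F=\C(x,g)$ as a subfield of $\C((x))$. Let each derivation $\partial$ of the field $\C$ act on the coefficients of series and polynomials, and on the entries of matrices. Then $\partial x=0$ and $\partial A=0$. If $P$ is the minimal polynomial of $g$, then
\begin{equation}\label{e:der}
P_y(x,g)\,\partial g+(\partial P)(x,g)=0,
\end{equation}
so $\partial F\subset F$.

Let $T=g(A)$, of range at most $r$. For every finite composition $\omega$ of derivations, including the identity, $\omega T$ is a possibly unbounded matrix of range at most $r$. On any finite set of entries, $T$ agrees with a polynomial in $A$, because it is a limit of such polynomials and finite-dimensional subspaces are closed. The same is then true of $\omega T$. So $\omega T$ commutes with $A$, and with every matrix of finite range that commutes with $A$. Hence $A$ and the matrices $\omega T$ generate a commutative $\C$-algebra $\mathcal R$, stable under all derivations.

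By \eqref{e:geo}, $p(A)\delta_o\ne0$ for every nonzero polynomial $p$. Let $\mathcal R'\neq0$ be the localization of $\mathcal R$ in which all these $p(A)$ are inverted. Since $P(A,T)=0$, sending $x$ to $A$ and $g$ to $T$ embeds $F$ in $\mathcal R'$. The pair $(A,T)$ also satisfies \eqref{e:der}, so the embedding commutes with the derivations.

Suppose that $h=\sum c_\omega\,\omega g$ is not zero. Then $T'=\sum c_\omega\,\omega T$ is invertible in $\mathcal R'$. So $T''T'=p(A)$ for some $T''\in\mathcal R$ and some $p\ne0$, and therefore $T'\delta_o\ne0$. All the vectors $(\omega T)\delta_o$ are supported in one finite ball. It follows that the functions $\omega g$ span a space $\mathcal V$ of finite dimension.

Choose exponents $n_1,\dots,n_l$ and a basis $h_1,\dots,h_l$ of $\mathcal V$ such that the coefficient of $x^{n_j}$ in $h_i$ is $\delta_{ij}$. For every $\partial$, the series $\partial h_i$ lies in $\mathcal V$ and has zero coefficients at these exponents, so $\partial h_i=0$. A complex number killed by every derivation is algebraic, so $h_i\in\overline\Q((x))$.

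The existence of a polynomial relation of given degree between $x$ and $h_i$ is a homogeneous linear problem over $\overline\Q$. For some degree it has a nonzero solution over $\C$, hence one over $\overline\Q$. Thus each $h_i$ is algebraic over $\Q(x)$, and $g\in\mathcal V$ is a combination of them.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:chain}]
We build a finite cell which transmits nothing at the zeros of $f$, and we chain copies of it.

Let $q\in\Q[x]$ be the product of the monic minimal polynomials of the zeros of $f$, counted with multiplicity. It has no root in $[1,\infty)$. Choose a rational $x_0\in(0,1)$ larger than its real roots, so that $q(x_0+s)>0$ for $s\ge0$. By P\'olya's theorem \cite{Po}, all coefficients of $(1+s)^Nq(x_0+s)$ are positive when $N$ is large. Let $Q(x)=(1+x-x_0)^Nq(x)$, and let $L$ be its degree.

Let $J$ be the symmetric tridiagonal matrix indexed by $\{0,\dots,L\}$, with $x_0$ on the diagonal and $\varepsilon$ next to it. Let $\chi_j$ be the characteristic polynomial of its upper left $j\times j$ block, with $\chi_0=1$. As $\varepsilon\to0$, $\chi_j$ tends to $(x-x_0)^j$. So we can fix a rational $\varepsilon>0$ such that $x_0+2\varepsilon<1$ and $Q$ is a combination of $\chi_0,\dots,\chi_L$ with positive rational coefficients. Since $(z-J)^{-1}_{jL}=\varepsilon^{L-j}\chi_j(z)/\chi_{L+1}(z)$, there are positive integers $\beta_j$ such that
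$$\Theta(z):=\sum_{j=0}^L\beta_j(z-J)^{-1}_{jL}$$
is a constant multiple of $Q/\chi_{L+1}$. The roots of $\chi_{L+1}$ lie in $[-1,1]$, and the zeros of $f$ do not. So $\Theta$ vanishes at each zero of $f$, with at least the same multiplicity.

Take $d=\ell^2$, where the integer $\ell$ is large and $x_0d$ and $\varepsilon d$ are even integers. In $\Lambda=(\Z/\ell\Z)^2$, choose a symmetric generating set $S_0\not\ni0$ of size $x_0d$, and a set $S_1$ of size $\varepsilon d$. The cell has vertex set $\{0,\dots,L\}\times\Lambda$. We join $(j,\xi)$ to $\{j\}\times(\xi+S_0)$ and, if $j<L$, to $\{j+1\}\times(\xi+S_1)$. Let $A_0$ be the adjacency matrix of the cell divided by $d$. It acts as $J$ on functions of $j$ alone.

Let $a$ and $b$ be the indicator vectors of
$$\{(L,\xi):\xi_1=0\}\qquad\text{and}\qquad\{(j,\xi):\xi_2\in\{1,\dots,\beta_j\}\}.$$
Translations in $\xi_1$ preserve $A_0$ and $b$, and the average of $a$ under them is $1/\ell$ times the indicator of $\{j=L\}$. Hence $b^T(z-A_0)^{-1}a=\Theta(z)$.

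Take copies of the cell indexed by $k\in\Z$, with vectors $a_k$ and $b_k$. Join every vertex in the support of $a_k$ to every vertex in the support of $b_{k+1}$. The resulting graph is connected, and for large $\ell$ its degrees are at most $(x_0+2\varepsilon)\ell^2+\ell(1+\sum\beta_j)\le d$.

Let $i$ lie in a copy $k\le0$, and $j$ in a copy $k\ge2$. Let $A'$ be obtained from $A$ by deleting the edges between copies $0$ and $1$. Apply the resolvent identity to this deletion, and then to the deletion of the edges between copies $1$ and $2$. For $z\notin[-1,1]$ we get
$$(z-A)^{-1}_{ij}=d^{-2}\,\big((z-A)^{-1}a_0\big)_i\;\Theta(z)\;\big(b_2^T(z-A')^{-1}\big)_j .$$
The two outer factors are holomorphic off $[-1,1]$. If $\lambda$ is a zero of $f$ of multiplicity $e$, differentiating at $\lambda$ gives $(\lambda-A)^{-s}_{ij}=0$ for $1\le s\le e$. By translation, these matrices only connect equal or adjacent copies, so they have finite range. The partial fraction expansion of $1/f$ concludes the proof.
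\end{proof}

\begin{proof}[Proof of Lemma \ref{l:ex}]
Let $q$ be the largest integer with $2q(q+1)\le d$. Then $q\ge(9R)^n$ and $d\le4q^2$. On $\Z\times\{1,\dots,q\}^2$, join $(l,a,b)$ to all the vertices $(l+1,a',b')$ and to all the vertices $(l+n,b,b')$. This graph is connected and regular, of degree $2q(q+1)$.

On functions of $(a,b)$, let $\Pi$ be the projection onto the constants, and let $U\varphi(a,b)=q^{-1}\sum_{b'}\varphi(b,b')$. The operator $N=U-\Pi$ maps the centered functions of $a$ isometrically onto the centered functions of $b$, and it vanishes on the orthogonal complement of the former space. These two spaces are orthogonal to each other and to the constants. Let $\Sigma$ be the shift of $l^2(\Z)$. Then
$$J=\Sigma^n\otimes N+\Sigma^{-n}\otimes N^T$$
satisfies $J^3=J$ and $J(1\otimes\Pi)=0$. With $W=(\Sigma+\Sigma^{-1})/2$ and $T_n$ the Chebyshev polynomial, we have
$$A=p(W)\otimes\Pi+\frac qdJ,\qquad p(t)=\frac{2q^2}d\Big(t+\frac{T_n(t)}q\Big).$$

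For $|t|=4R$ we have $|T_n(t)|\le(9R)^n\le q$, and for $|z|<3R/2$ we have $|dz/(2q^2)|<3R$. By Rouch\'e's theorem, the equation $p(t)=z$ has a unique solution $t=g(z)$ with $|t|<4R$. The function $g$ is holomorphic for $|z|<3R/2$ and real on the real axis. It has degree $n$, since $p(t)-z$ is irreducible.

As $|p|\le1$ on $[-1,1]$, we have $g(p(t))=t$ there. So $g(A)$ is the sum of $W\otimes\Pi$ and of a linear combination of $1\otimes(1-\Pi)$, $J$ and $J^2$. Each of these matrices has range at most $3$. Hence $f=1/(4R+g)$ is a Markov density of degree $n$, positive on $[-1,1]$ and holomorphic near $\{|z|\le R\}$.
\end{proof}

\end{document}
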